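\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathrm{prob}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{center}
{\Large Approximation Thresholds for Cost-Bounded Reachability}\\
{\Large with Relaxed Bounds on Continuous-Time}\\
{\Large Markov Decision Processes and Games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study cost-bounded reachability on continuous-time Markov decision processes (CTMDPs) when the number $k$ of cost bounds is part of the input. Fu's approximation algorithm is exponential in $k$. We allow all bounds to be relaxed by a common factor, the \emph{slack}, and determine how much slack efficient algorithms need. Fix an additive error of at most $1/4$. Firstly, the maximal probability can be approximated with slack $O(\log^2k)$ in quasi-polynomial time, together with a finite-memory scheduler that observes neither time nor cost. Secondly, the minimal probability can be approximated with slack $O(\log k)$ in polynomial time. No quasi-polynomial algorithm lowers either exponent of $\log k$, unless NP has quasi-polynomial algorithms. Thirdly, for two-player games slack $k^{1-\eta}$ is NP-hard for every $\eta\in(0,1)$. This holds already for acyclic games, where slack $O(k)$ is achievable in polynomial time. Besides, for the maximal probability with error $2^{-\lceil k^\gamma\rceil}$, where $0<\eta<\gamma\le1$ are fixed rationals, slack $O(k^{\gamma+\eta})$ is achievable in polynomial time and slack $k^{\gamma-\eta}$ is NP-hard. The results on CTMDPs cover early schedulers and, on locally-uniform models, late schedulers.
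\end{abstract}

\section{Introduction}

Continuous-time Markov decision processes (CTMDPs)~\cite{Put} describe systems in which decisions alternate with exponentially distributed delays. The decisions are made by a scheduler, either on entering a state (an \emph{early} scheduler) or on leaving it (a \emph{late} scheduler)~\cite{NSK}. When the system consumes several resources, a basic quantity in its verification is the optimal probability of reaching a target before any resource exceeds its bound.

For a single time bound much is known. The optimal probability can be approximated~\cite{NZ}, optimal schedulers need only finitely many switching times~\cite{RS}, and the threshold problem is decidable under Schanuel's conjecture~\cite{MSS}. Two-player games have been treated as well~\cite{BFKKK,RS}.

For cost bounds, Baier \emph{et al.}~\cite{BHHK} gave a duality between time and one cost. Fu~\cite{Fu} treated $k$ simultaneous bounds and obtained a fixed-point characterization, optimal schedulers and an approximation algorithm for the maximal probability. That algorithm discretizes the space of cost vectors and is exponential in $k$, as are the discrete-time algorithms of~\cite{HJKQ,RRS}. Fu's paper closes by proposing minimal probabilities and games as the next cases. We ask, for all three problems, at what price the exponential dependence on $k$ can be removed.

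The closest earlier work concerns the case without randomness, which is the shortest path problem with vector costs. Kasperski and Zieli\'nski~\cite{KZ} approximate the largest cost coordinate within $O(\sqrt{n\log k/\log\log k})$ in polynomial time on $n$-vertex graphs. Li, Xu and Zhang~\cite{LXZ} achieve $O(\log n\log k)$ in time $n^{O(\log n)}$. Carlson, Makarychev and Mosenzon~\cite{CMM} show that this ratio is nearly optimal.

\textbf{Our Contribution.} An approximation with slack $\alpha$ and error $\epsilon$ is a number that lies, up to $\epsilon$, between the optimal probabilities for the bounds $\bc$ and $\alpha\bc$. We prove the following results, in which $\eta>0$ is an arbitrarily small constant and $\gamma\in(0,1]$ is a fixed rational.

\begin{center}
\begin{tabular}{l|l|l|l}
problem & error & achievable slack (time) & hard slack\\ \hline
minimum & $1/4$ & $O(\log k)$ (polynomial) & $(\log k)^{1-\eta}$\\
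maximum & $1/4$ & $O(\log^2k)$ (quasi-polynomial) & $(\log k)^{2-\eta}$\\
acyclic games & $1/4$ & $O(k)$ (polynomial) & $k^{1-\eta}$\\
maximum & $2^{-\lceil k^\gamma\rceil}$ & $O(k^{\gamma+\eta})$ (polynomial) & $k^{\gamma-\eta}$
\end{tabular}
\end{center}

In the first two rows, ``hard'' means that there is no quasi-polynomial algorithm unless NP has such algorithms. In the last two rows it means NP-hard. The algorithms for CTMDPs allow cycles, zero costs and numbers written in binary, and their slack does not depend on the number of states.

For the maximum we use a recursive linear program, in the spirit of~\cite{LXZ}. A path can be assembled by fixing its midpoint first, but a scheduler cannot choose a future state. Our program therefore conditions on past states only. For the minimum we show that it suffices to watch one cost coordinate at a time. For games we give a reduction in which the bounded cost forces a player to commit to a long string through a short fingerprint. This reduction does not use the PCP theorem. It shows that adding up all normalized costs is essentially the best possible method. The lower bound in the second row is the argument of~\cite{CMM}, transferred to our setting.

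\textbf{Structure of The Paper.} Section 2 fixes the model and the approximation task. Sections 3 and 4 give the algorithms for maximal and minimal probabilities. Section 5 treats games, and Section 6 proves the lower bounds for CTMDPs. Section 7 concludes.

\section{Continuous-Time Markov Decision Processes}

Vectors are compared coordinatewise, and $\vec{x}$ is the vector with all coordinates equal to $x$. We write $\log$ for the binary logarithm and QP for deterministic time $2^{(\log N)^{O(1)}}$. All algorithms are deterministic, although the schedulers they output may randomize.

\subsection{The Model}

\begin{definition}
A \emph{CTMDP} $\mathcal{M}=(L,Act,\mathbf{R},\bw)$ consists of finite sets $L$ of states and $Act$ of actions, rates $\mathbf{R}:L\times Act\times L\to\mathbb{Q}_{\ge0}$ and unit costs $\bw:L\times Act\to\mathbb{Q}_{\ge0}^k$. An action $a$ is \emph{enabled} at $s$ if $\bE(s,a):=\sum_{s'}\mathbf{R}(s,a,s')$ is positive. In that case $\mathbf{P}(s,a,s'):=\mathbf{R}(s,a,s')/\bE(s,a)$. Every state has an enabled action.
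\end{definition}

Under action $a$, the process stays in $s$ for an exponential time $\tau$ of rate $\bE(s,a)$, pays $\tau\bw(s,a)$, and moves according to $\mathbf{P}(s,a,\cdot)$. The CTMDP is \emph{locally uniform} if $\bE(s,a)$ and $\bw(s,a)$ do not depend on the enabled action $a$. It is \emph{acyclic} if its only cycles are self-loops at absorbing states. A \emph{game} is a CTMDP whose states are divided between two players, Max and Min.

\subsection{Schedulers and Reachability Probabilities}

A \emph{history} $\xi$ lists the states, actions and sojourn times so far. An \emph{early scheduler} draws the next action from a distribution $D(\xi,\cdot)$. A \emph{late scheduler}, defined only on locally-uniform CTMDPs, first sees the current sojourn time $\tau$ and then draws from $D(\xi,\tau,\cdot)$. Schedulers are measurable and induce probability measures on paths as in~\cite{Fu}. An early scheduler is \emph{time-abstract} if it ignores all sojourn times.

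Fix a target $G\subseteq L$ and an initial state $s_0\notin G$. Let $\prob^D(\bc)$ be the probability under $D$ that $G$ is reached and the cost accumulated until then is at most $\bc$. Put
\[
\prob^{\max}(\bc):=\sup_D\prob^D(\bc),\qquad \prob^{\min}(\bc):=\inf_D\prob^D(\bc).
\]
Here $D$ ranges over early schedulers or, if $\mathcal M$ is locally uniform, over late schedulers. Our statements hold for both choices. In a game each player uses an early scheduler at its own states, and $\prob^{\mathrm{game}}(\bc)$ is the supremum over Max of the infimum over Min.

\begin{remark}\label{rem:private}
We often describe a scheduler as a procedure with private random data. The conditional law of its next action given the history is a measurable scheduler with the same law on paths. Likewise, in a finite discrete-time MDP, a procedure that consults auxiliary data amounts to a randomized strategy, provided that each chance move has its prescribed law given all earlier data.
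\end{remark}

\subsection{Approximation with Slack}

\begin{definition}
Let $f$ be one of $\prob^{\max}$, $\prob^{\min}$ and $\prob^{\mathrm{game}}$, and let $\alpha\ge1$. An \emph{$(\alpha,\epsilon)$-estimate} of $f$ at $\bc$ is a rational $u$ such that
\[
f(\bc)-\epsilon\le u\le f(\alpha\bc)+\epsilon .
\]
\end{definition}

The task solved in~\cite{Fu} is the case $\alpha=1$. We assume that $k\ge2$, $0<\epsilon\le1/2$, and all coordinates of $\bc$ are positive. All numbers are rational and written in binary. We let $N$ be the total input length and $n:=|L|$. In the algorithms we divide each $\bw_i$ by $\bc_i$ and thus assume $\bc=\vec1$.

\section{Maximal Cost-Bounded Reachability Probability}

\subsection{Balanced Controllers}

We first replace the cost bound by a condition on expectations in a discrete-time model. For $s\notin G$ and an enabled action $a$, put
\[
q(s,a):=\min\left\{1,\frac{\bE(s,a)}{\|\bw(s,a)\|_\infty}\right\},\qquad
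\bd(s,a):=\frac{q(s,a)}{\bE(s,a)}\,\bw(s,a)\in[0,1]^k,
\]
with $q(s,a)=1$ if $\bw(s,a)=\vec0$. Let $p(s,a,s'):=q(s,a)\mathbf{P}(s,a,s')$.

A \emph{controller} starts in $s_0$. At each step it either stops or plays an enabled action, using the past and private randomness. Playing $a$ in $s$ costs $\bd(s,a)$ and leads to $s'$ with probability $p(s,a,s')$. With the remaining probability $1-q(s,a)$ the run is \emph{lost}. The run ends when it reaches $G$, is lost, or is stopped.

Let $\bd^j$ be the cost of step $j$, which is $\vec0$ if no action is played. Let $\mathcal{F}_j$ record everything before step $j$, including the private randomness used so far.

\begin{definition}
A controller is \emph{$\beta$-balanced} if, for all $j$, almost surely
\[
\mathbb{E}\Big[\sum_{l\ge j}\bd^l\ \Big|\ \mathcal{F}_j\Big]\le\vec\beta .
\]
\end{definition}

Intuitively, a balanced controller never enters a situation in which it expects a large further cost in some coordinate. The next two lemmas relate this notion to cost bounds. They are proved in Appendix~\ref{app:max}.

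\begin{lemma}\label{lem:to}
For every early or late scheduler $D$, some $4$-balanced controller reaches $G$ with probability at least $\prob^D(\vec1)$.
\end{lemma}

\begin{lemma}\label{lem:from}
Suppose that a $\beta$-balanced controller, $\beta\ge1$, reaches $G$ with probability $u$. Let $D$ be the time-abstract scheduler that feeds the observed states to this controller, follows it, and plays fixed enabled actions once it stops. Then $\prob^D(\vec\alpha)\ge u-2k\,e^{-\alpha/(4\beta)}$ for all $\alpha>0$.
\end{lemma}

\subsection{A Linear Program over Contexts}

Our controller will remember a few past states, selected by an ordered tree. Fix integers $m,h\ge1$ with $\binom{m+h}{m}\ge8k$. The count in the following lemma is familiar from binomial checkpointing~\cite{Gri}.

\begin{lemma}\label{lem:tree}
There is an ordered rooted tree with $8k$ nodes and depth at most $m$ in which, for every node $t$, the nodes after $t$ in preorder form a disjoint union of at most $h$ full subtrees.
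\end{lemma}
\begin{proof}
Take as nodes the $\binom{m+h}{m}$ sequences $h\ge j_1\ge\dots\ge j_l\ge1$ with $0\le l\le m$. The children of a node are its extensions by one entry, in increasing order. Put $j_0:=h$. The nodes after $(j_1,\dots,j_l)$ lie in the subtrees of its at most $j_l$ children and, for each $1\le i\le l$, of the $j_{i-1}-j_i$ later siblings of $(j_1,\dots,j_i)$. These numbers sum to at most $h$. Keeping only the first $8k$ nodes in preorder preserves the property.
\end{proof}

We divide a run into \emph{rounds}. After a step with state $s$ and action $a$, an independent coin ends the current round with probability
\[
\rho(s,a):=\|\bd(s,a)\|_\infty .
\]
If the run has not ended, a new round then begins at the next step. Rounds are assigned to the nodes of the tree in preorder. After the last node, a new \emph{pass} starts at the root.

\begin{definition}
The \emph{context} of a round at a node $t$ of depth $l$ is $\kappa=(t;s^0,\dots,s^l)$. Here $s^i\notin G$ is the state in which the latest round of the depth-$i$ ancestor of $t$ began. In particular, the current round began in $\kappa{\downarrow}:=s^l$.

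We write $\kappa'\succeq\kappa$ if the node of $\kappa'$ lies in the subtree of the node of $\kappa$, and the state list of $\kappa$ is a prefix of that of $\kappa'$. A \emph{$\kappa$-block} is a round with context $\kappa$ together with the rounds of the same pass in the subtree of its node.
\end{definition}

There are at most $8k\,n^{m+1}$ contexts, and the first is $\kappa_0:=(\text{root};s_0)$. Every proper ancestor of the node following $t$ is $t$ or an ancestor of $t$. So the context of the next round is a function $\mathrm{next}(\kappa,s)$ of the current context and of the state $s$ in which that round begins. The steps whose context is $\succeq\kappa$ are exactly the steps in $\kappa$-blocks, and distinct $\kappa$-blocks are disjoint.

The linear program has a variable $x(\kappa,s,a)\ge0$ for every context $\kappa$, state $s\notin G$ and enabled action $a$. We use the abbreviations
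\begin{align*}
e(\kappa)&:=\mathbf{1}[\kappa=\kappa_0]+\sum_{\kappa':\,\mathrm{next}(\kappa',\kappa\downarrow)=\kappa}\ \sum_{s,a}x(\kappa',s,a)\,\rho(s,a)\,p(s,a,\kappa{\downarrow}),\\
y(\kappa,s)&:=\mathbf{1}[s=\kappa{\downarrow}]\,e(\kappa)+\sum_{s',a}x(\kappa,s',a)\,(1-\rho(s',a))\,p(s',a,s).
\end{align*}
The program maximizes $\sum_{\kappa,s,a}x(\kappa,s,a)\sum_{s'\in G}p(s,a,s')$ subject to
\begin{align*}
\sum_a x(\kappa,s,a)&\le y(\kappa,s)&&\text{for all }\kappa,s,\tag{P1}\\
\sum_{\kappa'\succeq\kappa}\sum_{s,a}x(\kappa',s,a)\,\bd(s,a)&\le e(\kappa)\cdot\vec4&&\text{for all }\kappa.\tag{P2}
\end{align*}
Intuitively, $x$, $y$ and $e$ are expected numbers of steps, visits and rounds. The zero vector is feasible, and summing (P1) shows that the objective is at most $1$. Hence the optimum $u$ is attained.

\begin{proposition}\label{prop:relax}
Every $4$-balanced controller reaches $G$ with probability at most $u$.
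\end{proposition}
\begin{proof}
Stop the controller after $J$ steps, and toss the round coins without showing them to it. It remains $4$-balanced, also when past coins are added to $\mathcal{F}_j$. Let $x(\kappa,s,a)$ be the expected number of steps with context $\kappa$, state $s$ and action $a$, which is finite. Then $e(\kappa)$ is the expected number of rounds with context $\kappa$, and $y(\kappa,s)$ is the expected number of visits to $(\kappa,s)$. So (P1) holds.

The event that a $\kappa$-block begins at step $j$ belongs to $\mathcal{F}_j$. Given this event, the block has expected cost at most $\vec4$. Summing over $j$ gives (P2). The objective is the probability of reaching $G$ within $J$ steps. Now let $J\to\infty$.
\end{proof}

Conversely, let $x$ be an optimal solution. As usual for occupation measures~\cite{Put}, we define a controller whose memory is the current context. At $(\kappa,s)$ it plays $a$ with probability $x(\kappa,s,a)/y(\kappa,s)$ and stops with the remaining probability. It also stops if $y(\kappa,s)=0$.

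\begin{proposition}\label{prop:round}
This controller reaches $G$ with probability $u$ and is $(4h+9)$-balanced.
\end{proposition}
\begin{proof}
The pairs $(\kappa,s)$ evolve as a Markov chain with a substochastic matrix $Q$. Let $\delta$ be the unit row vector at $(\kappa_0,s_0)$. Then $y=\delta+yQ$, so the vector $\tilde y:=\sum_{j\ge0}\delta Q^j$ of expected visits satisfies $\tilde y\le y$.

The difference $z:=y-\tilde y$ is non-negative and satisfies $z=zQ$. Thus its support is closed under $Q$. Summing the coordinates of $z=zQ$ shows that the rows of $Q$ on this support sum to $1$. A run entering the support would never end, which is impossible as $\tilde y$ is finite. So $y=\tilde y$ on reachable pairs. Moreover, unreachable pairs with $y>0$ lie in the support of $z$, so they send no flow to $G$ or to reachable pairs.

It follows that $G$ is reached with probability $u$. It also follows that, for every context $\kappa$ that can occur, $e(\kappa)>0$ is the expected number of $\kappa$-blocks. Each $\kappa$-block begins at the pair $(\kappa,\kappa{\downarrow})$. By the Markov property, its expected cost given the past is a fixed vector $\mathbf{b}(\kappa)$. The expected total cost $e(\kappa)\mathbf{b}(\kappa)$ of these blocks is at most the left side of (P2). Therefore $\mathbf{b}(\kappa)\le\vec4$.

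Now condition on $\mathcal{F}_j$ and split the remaining cost into three parts.
\begin{enumerate}
\item \emph{The rest of the current round.} The expected sum of $\rho$ over these steps is the probability that a coin ends the round. Since $\bd_i\le\rho$ for every $i$, this part contributes at most $\vec1$.
\item \emph{The rest of the current pass.} By Lemma~\ref{lem:tree}, it consists of at most $h$ blocks, all beginning in the future. It contributes at most $h\cdot\vec4$.
\item \emph{Later passes.} Each pass is a block and has conditional expected cost at most $\vec4$. Since $\rho\le\sum_i\bd_i$, coins end at most $4k$ of its rounds in expectation. By Markov's inequality, it completes all $8k$ rounds with conditional probability at most $1/2$. So at most $2$ later passes begin in expectation, and they contribute at most $\vec8$.
\end{enumerate}
The total is at most $4h+9$ in every coordinate.
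\end{proof}

\subsection{The Approximation Algorithm}

\begin{theorem}\label{thm:max}
Let $1\le m,h\le8k$ satisfy $\binom{m+h}{m}\ge8k$. In time $N^{O(1)}n^{O(m)}$ one can compute a rational $u$ and a randomized time-abstract scheduler $D$ with $O(m\log n+\log k)$ bits of memory such that, for every $\epsilon\in(0,1/2]$,
\[
\prob^{\max}(\bc)\le u\le\prob^D(\alpha\bc)+\epsilon,\qquad\text{where }\alpha=(16h+36)\ln\frac{2k}{\epsilon}.
\]
In particular, $u$ is an $(\alpha,\epsilon)$-estimate of $\prob^{\max}$.
\end{theorem}
\begin{proof}
The linear program has size $N^{O(1)}n^{O(m)}$ and can be solved in time polynomial in its size. The first inequality follows from Lemma~\ref{lem:to} and Proposition~\ref{prop:relax}. The second follows from Proposition~\ref{prop:round} and Lemma~\ref{lem:from}.
\end{proof}

\begin{corollary}\label{cor:max}
An $(\alpha,\epsilon)$-estimate of $\prob^{\max}$ can be computed
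\begin{enumerate}
\item with $\alpha=O(\log k\cdot\log(k/\epsilon))$ in time $N^{O(1)}n^{O(\log k)}$;
\item with $\alpha=O(k^{1/m}\log(k/\epsilon))$ in polynomial time, for each fixed $m\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first item take $m=h=\lceil\log8k\rceil$. For the second take $h=\lceil m(8k)^{1/m}\rceil$, and cap both parameters at $8k$.
\end{proof}

The choice $h=1$, $m=8k$ gives a structural consequence. Up to error $\epsilon$, enlarging the bounds by the factor $52\ln(2k/\epsilon)$ compensates for all observation of time and cost, and for late decisions.

\section{Minimal Cost-Bounded Reachability Probability}

A minimizing scheduler wins as soon as one bound is exceeded. We show that it loses little by keeping track of only one coordinate at a time. Put
\[
\lambda:=\Big\lceil\log\frac{2k}{\epsilon}\Big\rceil,\quad T:=3\lambda,\quad \Lambda:=\lceil\log8k\rceil,\quad J:=3\Big\lceil\log\frac2\epsilon\Big\rceil .
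\]
For a Poisson variable $X$ of mean $\mu$, Markov's inequality applied to $2^X$ and $2^{-X}$ gives
\begin{equation}\label{eq:poisson}
\Pr(X\ge A)\le e^{\mu}2^{-A},\qquad \Pr(X\le A)\le2^Ae^{-\mu/2}.
\end{equation}

\begin{definition}
A \emph{watcher} reads a word over $\{1,\dots,k\}$. It holds a letter $i$ and a counter, initially $1$ and $0$. Each occurrence of $i$ increments the counter, and the watcher raises an \emph{alarm} if the counter reaches $T$. After processing a letter, it may choose a new $i$ and reset the counter.
\end{definition}

An alarm certifies that some letter occurred at least $T$ times. The converse below uses the rule of Awerbuch \emph{et al.}~\cite{AAFL} for picking a winner.

\begin{lemma}\label{lem:watch}
There is a randomized online watcher that raises an alarm with probability at least $1-\epsilon/2$ on every fixed finite word in which some letter occurs at least $J\Lambda T$ times.
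\end{lemma}
\begin{proof}
Divide the word into phases. A phase is complete as soon as some letter has occurred $\Lambda T$ times in it. There are at least $J$ complete phases.

Within a phase, let the \emph{event} $(i,l)$, for $1\le l\le\Lambda$, be the $lT$-th occurrence of $i$. The watcher selects each event $(i,l)$ independently with probability $2^{l-\Lambda}$. At the first selected event $(i,l)$ of the phase it switches to $i$, and it makes no other switch in that phase. Call $(i,l)$ \emph{good} if $(i,l+1)$ also occurs in the phase. If the first selected event is good, an alarm is raised.

In a complete phase, let $\pi(i,l)$ be the probability that $(i,l)$ is the first selected event. These probabilities sum to $1$, because the last event has $l=\Lambda$. If $l\ge2$, then $(i,l-1)$ is good and comes earlier, so $\pi(i,l)\le2\pi(i,l-1)$. The events with $l=1$ have total probability at most $k2^{1-\Lambda}\le1/4$.

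Writing $g$ for the total probability of good events, we obtain $1\le g+2g+1/4$, so $g\ge1/4$. The phases use independent coins, so the failure probability is at most $(3/4)^J\le\epsilon/2$.
\end{proof}

To turn costs into a word, place an independent Poisson process of rate $\lambda$ on each of the $k$ cost axes. Emit the letter $i$ whenever the $i$-th accumulated cost passes a point of the $i$-th process. In state $s$ under action $a$, the next event is then the letter $i$ or a jump to $s'$, with probabilities proportional to $\lambda\bw_i(s,a)$ and $\mathbf{R}(s,a,s')$. By memorylessness, this holds given the entire past.

These probabilities define a finite discrete-time MDP $\mathcal{W}$. Its states record the current state and action of $\mathcal{M}$, and the letter and counter of a watcher. Its decisions are the actions of $\mathcal{M}$ and the switches of the watcher. It halts at an alarm or on reaching $G$. For early schedulers, the action is chosen on entering a state. For late schedulers, it is chosen when a jump occurs, before the successor is drawn.

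\begin{theorem}\label{thm:min}
Let $\alpha:=12J\Lambda=O(\log k\cdot\log(1/\epsilon))$. In polynomial time one can compute a rational $u$ and a description of a scheduler $D^*$ such that
\[
\prob^{D^*}(\bc)-\epsilon\le u\le\prob^{\min}(\alpha\bc)+\epsilon .
\]
In particular, $u$ is an $(\alpha,\epsilon)$-estimate of $\prob^{\min}$.
\end{theorem}
\begin{proof}
Let $u$ be the minimal probability in $\mathcal{W}$ of reaching $G$ without an alarm. Since $\mathcal{W}$ has polynomial size, $u$ and an optimal memoryless strategy can be computed in polynomial time by linear programming~\cite{Put}.

The scheduler $D^*$ generates the Poisson processes privately and follows this strategy. After an alarm it plays fixed enabled actions. It reaches $G$ without an alarm with probability $u$. If it reaches $G$ within cost $\vec1$ after an alarm, then one of the $k$ processes has at least $T$ points in $[0,1]$. By~\eqref{eq:poisson}, this has probability at most $k(e/8)^\lambda\le\epsilon$. The first inequality follows.

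For the second, take any scheduler $D$ and run it alongside the watcher of Lemma~\ref{lem:watch}. The scheduler sees neither the letters nor the watcher. By Remark~\ref{rem:private}, the pair is a strategy in $\mathcal{W}$, so it reaches $G$ without an alarm with probability at least $u$.

Condition on a path that reaches $G$ with cost above $\alpha$ in some coordinate $i$, and put $A:=J\Lambda T$. The number of letters $i$ is Poisson with mean above $\lambda\alpha=4A$. By~\eqref{eq:poisson}, it is less than $A$ with probability at most $(2/e^2)^A\le\epsilon/2$. Otherwise the watcher, whose coins are independent of the word, fails with probability at most $\epsilon/2$. Hence $u\le\prob^D(\vec\alpha)+\epsilon$.
\end{proof}

\section{Cost-Bounded Reachability Games}

\subsection{Linear Slack}

Averaging the normalized costs gives a simple upper bound.

\begin{proposition}\label{prop:game}
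In polynomial time one can construct a finite turn-based stochastic reachability game whose value is a $(12k,\epsilon)$-estimate of $\prob^{\mathrm{game}}$. If $\mathcal{M}$ is acyclic, this value can be computed in polynomial time.
\end{proposition}
\begin{proof}
Let $\lambda:=\lceil\log(1/\epsilon)\rceil$. Place one Poisson process of rate $\lambda$ on the axis of the average of the $k$ accumulated costs, and raise an alarm at its $3\lambda$-th point. As in Section 4 we obtain a finite game, in which Max tries to reach $G$ before the alarm. Let $u$ be its value. Both players have optimal memoryless strategies~\cite{Con}, and each can use such a strategy in $\mathcal{M}$ by generating the process privately.

By~\eqref{eq:poisson}, the interval $[0,1]$ contains at least $3\lambda$ points with probability at most $\epsilon$. So the strategy of Min shows $\prob^{\mathrm{game}}(\vec1)\le u+\epsilon$. Similarly, $[0,12]$ contains fewer than $3\lambda$ points with probability at most $\epsilon$. An average cost of at most $12$ bounds every coordinate by $12k$. So the strategy of Max shows $\prob^{\mathrm{game}}(12k\cdot\vec1)\ge u-\epsilon$. If $\mathcal{M}$ is acyclic, backward induction computes $u$.
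\end{proof}

\subsection{Arenas}

All our lower bounds are first constructed in discrete time. An \emph{arena} is a finite acyclic multigraph with a source, a single sink, and edge costs in $\mathbb{Q}^k_{\ge0}$. Each vertex other than the sink belongs to Max, to Min or to chance, and chance picks an outgoing edge uniformly. The \emph{load} of a play is the largest coordinate of its total cost.

\begin{lemma}\label{lem:arena}
Given an arena $\mathcal{A}$ and $\delta\in(0,1)$, one can construct an acyclic locally-uniform game in time polynomial in $|\mathcal{A}|+\log(1/\delta)$, with the following properties. Strategies in $\mathcal{A}$ are schedulers, and early or late schedulers act in $\mathcal{A}$ as randomized strategies. Outside an event of probability at most $\delta$, the accumulated cost lies between one half of and twice the cost of the play.
\end{lemma}
\begin{proof}
Each vertex becomes a state with exit rate $1$ and cost zero, and the sink becomes an absorbing target. Each edge becomes a chain of $B$ states, each with exit rate $B$ and with the cost of the edge as its unit cost. By the Chernoff bound, the time spent in a chain falls outside $[1/2,2]$ with probability at most $(\sqrt e/2)^B+(2/e)^B$. So $B=O(\log(|\mathcal{A}|/\delta))$ suffices for all edges together.

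All delays can be drawn in advance, independently of the chance moves. For the purposes of $\mathcal{A}$ they are only auxiliary random data.
\end{proof}

If only one player owns vertices, the result is a CTMDP. We use the lemma as follows. For $\ell>0$ put $\bc:=2\ell\cdot\vec1$. Then, outside the exceptional event,
\begin{equation}\label{eq:gap}
\text{load}\le\ell\ \Rightarrow\ \text{cost}\le\bc,\qquad
\text{load}>4\alpha\ell\ \Rightarrow\ \text{cost}\not\le\alpha\bc .
\end{equation}

\subsection{The Reduction}

Fix a constant $m\ge4$, and let $\varphi$ be a 3-CNF formula with $\nu\ge2$ variables. Choose a prime $q$ with $(2m\nu)^m<q\le2(2m\nu)^m$ and a generator $\omega$ of $\F_q^*$. The cost coordinates are the elements of $\F_q\times\F_q^m$. Put
\[
k:=q^{m+1},\qquad b:=\lfloor q/(m\nu)\rfloor,\qquad K:=b^{m+1}.
\]
Since $b\ge q/(2m\nu)\ge q^{1-1/m}$, we have $K\ge k^{1-1/m}$.

For $z\in\{0,1\}^\nu$, let $f_z(Y):=\sum_{l}z_lY^{l-1}\in\F_q[Y]$. Define
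\begin{align*}
\mathrm{enc}_y(z)&:=\big(f_z(y),f_z(\omega y),\dots,f_z(\omega^{m-1}y)\big),\\
\Gamma(z)&:=\{(y,\mathrm{enc}_y(z))\mid y\in\F_q\}.
\end{align*}
The next lemma is the list-recovery property of folded Reed--Solomon codes~\cite{GR,GUV}. We include the short proof for our parameters.

\begin{lemma}\label{lem:list}
If $S$ is a set of fewer than $K$ coordinates, then at most $q^m$ strings $z$ satisfy $\Gamma(z)\subseteq S$.
\end{lemma}
\begin{proof}
By counting monomials, there is a non-zero polynomial $P(Y,Y_1,\dots,Y_m)$ of degree less than $b$ in each variable that vanishes on $S$. If $\Gamma(z)\subseteq S$, then $P(Y,f_z(Y),\dots,f_z(\omega^{m-1}Y))$ vanishes on $\F_q$. Its degree is less than $bm\nu\le q$, so it is the zero polynomial.

The polynomial $Y^{q-1}-\omega$ is irreducible over $\F_q$~\cite{GR}. In the field $\F_q[Y]/(Y^{q-1}-\omega)$ we have $Y^q=\omega Y$, and hence $f_z(\omega^iY)=f_z(Y)^{q^i}$. So $f_z$ is a root of
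\[
P(Y,Z,Z^q,\dots,Z^{q^{m-1}}),
\]
viewed as a polynomial in $Z$ over this field. It has degree less than $q^m$. It is non-zero because $b\le q-1$: distinct monomials in $Y_1,\dots,Y_m$ give distinct powers of $Z$, and the coefficients have degree less than $q-1$ in $Y$. Finally, distinct strings give distinct field elements, since $\nu<q$.
\end{proof}

Choose a prime $p$ with $\nu k^2<p\le2\nu k^2$. For $r\in\F_p$, the \emph{fingerprint} of $z$ is $g_r(z):=\sum_lz_lr^{l-1}\in\F_p$. A \emph{query} is one of the maps $z\mapsto z_l\in\F_q$ or one of the maps $\mathrm{enc}_y$. Fingerprints and queries are additive on strings with disjoint supports. Let $\mathbf e_j$ be the $j$-th unit string.

\begin{definition}
A \emph{trial} is the following game.
\begin{enumerate}
\item Max picks $r\in\F_p$. Min announces $v\in\F_p$.
\item Max picks a clause, and Min picks one of its literals. The current query $\psi$ is set to the bit of that variable. The current answer $a$ is set to the value that makes the literal true.
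\item For $j=\nu,\nu-1,\dots,1$:
\begin{enumerate}
\item Max may pick some $y\in\F_q$. In that case Min announces $a'\in\F_q^m$. Max then either ends the trial and \emph{charges} the coordinate $(y,a')$, or replaces $(\psi,a)$ by $(\mathrm{enc}_y,a')$.
\item Min announces a bit $t$. Then $v$ is replaced by $v-t\,g_r(\mathbf e_j)$, and $a$ by $a-t\,\psi(\mathbf e_j)$.
\end{enumerate}
\item If $v=0$ and $a=0$, the coordinate $(0,\vec0)$ is charged. Otherwise nothing is charged.
\end{enumerate}
Charging a coordinate costs one unit in that coordinate. All other moves are free.
\end{definition}

Intuitively, Min names a satisfying assignment by its fingerprint and then removes its bits one at a time. A position stores only $j$, the current clause or query, and a constant number of field elements. So a trial is an arena of polynomial size.

The use of an expanding encoding to create a polynomial gap goes back to Umans~\cite{Uma}. Hashing that is injective on a small set is used for a similar purpose by Marx~\cite{Mar}.

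\begin{lemma}\label{lem:trial}
\begin{enumerate}
\item If $\varphi$ is satisfiable, there is a set $S_0$ of at most $q^2$ coordinates such that Min can force the trial to charge a coordinate in $S_0$.
\item If $\varphi$ is unsatisfiable and $S$ is any set of fewer than $K$ coordinates, then Max can force the trial to charge no coordinate in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $x$ satisfy $\varphi$, and let $x^{j}$ be $x$ with all bits after the $j$-th set to zero. Put $S_0:=\{(0,\vec0)\}\cup\bigcup_{j=1}^\nu\Gamma(x^{j})$, so that $|S_0|\le\nu q+1\le q^2$.

Min announces $g_r(x)$ and picks a true literal. In iteration $j$ it answers $\mathrm{enc}_y(x^{j})$ if asked, and announces the bit $x_j$. At the start of iteration $j$ we then have $v=g_r(x^{j})$ and $a=\psi(x^{j})$. So every charge in Step 3 lies in $S_0$, and Step 4 can only be reached with $v=0$ and $a=0$.

(2) Let $\mathcal{L}$ consist of the zero string and all $z$ with $\Gamma(z)\subseteq S$. Let $\mathcal{L}^+$ consist of the strings at Hamming distance at most $1$ from $\mathcal{L}$. By Lemma~\ref{lem:list}, $|\mathcal{L}^+|\le(\nu+1)(q^m+1)\le k$. Two distinct strings have the same fingerprint for fewer than $\nu$ values of $r$. As $p>\nu k^2$, Max can pick $r$ such that $g_r$ is injective on $\mathcal{L}^+$.

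Say that $z$ \emph{matches} a position if $g_r(z)=v$ and $\psi(z)=a$. Max maintains the following invariant at the start of iteration $j$, where $j=0$ stands for Step 4:
\begin{equation}
\text{no string in $\mathcal{L}$ with support in $\{1,\dots,j\}$ matches.}\tag{$I_j$}
\end{equation}
At most one $z\in\mathcal{L}$ has the fingerprint announced in Step 1. If there is one, Max picks a clause that $z$ falsifies, and otherwise any clause. This establishes $(I_\nu)$.

Assume $(I_j)$ with $j\ge1$. If no string in $\mathcal{L}^+$ with support in $\{1,\dots,j\}$ matches, Max skips Step 3(a). Otherwise let $z$ be such a string. By $(I_j)$ it is not in $\mathcal{L}$, so there is a $y$ with $(y,\mathrm{enc}_y(z))\notin S$. Max picks this $y$.
\begin{itemize}
\item If Min answers $\mathrm{enc}_y(z)$, Max ends the trial with a charge outside $S$.
\item If Min answers anything else, Max adopts the new query and answer. Now $z$ no longer matches, and no other string in $\mathcal{L}^+$ has the fingerprint $v$.
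\end{itemize}
So whenever Step 3(b) is reached, no string in $\mathcal{L}^+$ with support in $\{1,\dots,j\}$ matches.

Suppose that, after Min announces $t$, some $z'\in\mathcal{L}$ with support in $\{1,\dots,j-1\}$ matches. By additivity, $z'+t\,\mathbf e_j\in\mathcal{L}^+$ matched before that move, which is a contradiction. This proves $(I_{j-1})$. Finally, $(I_0)$ says that the zero string does not match, so Step 4 charges nothing.
\end{proof}

Let $\mathcal{A}_\varphi$ be the arena consisting of $K$ trials in succession. It can be built in polynomial time.

\begin{proposition}\label{prop:load}
If $\varphi$ is satisfiable, Min can force load at least $k^{1-3/m}$ in $\mathcal{A}_\varphi$. If $\varphi$ is unsatisfiable, Max can force load at most $1$.
\end{proposition}
\begin{proof}
In the first case, Min forces $K$ charges into $S_0$. Some coordinate then receives at least $K/q^2\ge k^{1-3/m}$ of them. In the second case, Max applies Lemma~\ref{lem:trial}(2) in each trial to the set of coordinates charged so far. That set has fewer than $K$ elements, so no coordinate is charged twice.
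\end{proof}

\begin{theorem}\label{thm:game}
For every $\eta\in(0,1)$, computing a $(k^{1-\eta},1/4)$-estimate of $\prob^{\mathrm{game}}$ is NP-hard. This holds even for acyclic locally-uniform games without probabilistic branching.
\end{theorem}
\begin{proof}
Choose $m>3/\eta$, so that $k^{1-3/m}>4k^{1-\eta}$ for large $\nu$. Apply Lemma~\ref{lem:arena} to $\mathcal{A}_\varphi$ with $\delta=1/10$, and use~\eqref{eq:gap} with $\ell=1$. Every estimate is at most $0.35$ if $\varphi$ is satisfiable, and at least $0.65$ otherwise.
\end{proof}

A single trial also gives a result on the minimum monotone satisfying assignment problem. For formulas of size $N$, Dinur and Safra~\cite{DS} proved NP-hardness within a factor $2^{(\log N)^{1-o(1)}}$. Umans~\cite{Uma} obtained polynomial factors for a variant of the problem.

\begin{corollary}
For every $\eta\in(0,1)$, it is NP-hard to approximate within $k^{1-\eta}$ the least number of true inputs that satisfies a given circuit of AND and OR gates with $k$ inputs.
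\end{corollary}
\begin{proof}
In a trial, read positions of Max as AND gates and positions of Min as OR gates. Read a charge as the corresponding input, and an ending without a charge as false. The circuit accepts $S$ exactly when Min can force a charge in $S$. Take its disjunction with the conjunction of all inputs, and eliminate constants. By Lemma~\ref{lem:trial}, the optimum is at most $q^2$ if $\varphi$ is satisfiable and at least $K$ otherwise.
\end{proof}

\section{Lower Bounds for CTMDPs}

All CTMDPs in this section are acyclic and locally uniform.

\subsection{Small Error Bounds}

When the error bound is small, a random environment is as difficult as an opponent. The next theorem shows that the factor $\log(1/\epsilon)$ in Corollary~\ref{cor:max}(2) cannot be replaced by a smaller power of it for all $m$, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:small}
Fix rationals $0<\eta<\gamma\le1$ and let $\epsilon:=2^{-\lceil k^\gamma\rceil}$. An $(O(k^{\gamma+\eta}),\epsilon)$-estimate of $\prob^{\max}$ can be computed in polynomial time. Computing a $(k^{\gamma-\eta},\epsilon)$-estimate is NP-hard.
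\end{theorem}
\begin{proof}
The algorithm is Corollary~\ref{cor:max}(2) with $m\ge1/\eta$.

For hardness, take $\mathcal{A}_\varphi$ with $m>3/\eta$, keep the notation of Section 5.3, and give the vertices of Min to chance. Suppose that $\varphi$ is satisfiable. Whatever Max does, chance follows the strategy of Lemma~\ref{lem:trial}(1) in all trials with probability at least
\[
\pi_0:=\big(3p\,(2q^m)^\nu\big)^{-K}.
\]
We have $K\le k/\nu^2$ and $\log k=O(\log\nu)$. So $\log(1/\pi_0)=O(K\nu\log k)=o(k)$, and $\pi_0\ge8\cdot2^{-k}$ for large $\nu$.

Add zero cost coordinates until the dimension is $k':=\lceil k^{1/\gamma}\rceil$. The prescribed error $\epsilon=2^{-\lceil k'^\gamma\rceil}$ is then at most $\pi_0/8$. The prescribed slack $\alpha=k'^{\,\gamma-\eta}$ is $O(k^{1-\eta})$, so $4\alpha<k^{1-3/m}$ for large $\nu$. Apply Lemma~\ref{lem:arena} with $\delta=\epsilon$, which takes polynomial time, and use~\eqref{eq:gap} with $\ell=1$.

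If $\varphi$ is unsatisfiable, then $\prob^{\max}(\bc)\ge1-\epsilon$, and every estimate is at least $1-2\epsilon$. If $\varphi$ is satisfiable, then $\prob^{\max}(\alpha\bc)\le1-\pi_0+\epsilon$, and every estimate is at most $1-6\epsilon$.
\end{proof}

\subsection{Constant Error Bounds}

An instance of \emph{$r$-hypergraph label cover} has $r$ disjoint vertex sets and hyperedges with one vertex from each. For each hyperedge $e$ and each $v\in e$, it has a map $\pi_e^v$ from labels to colours. A labelling of the vertices thus gives each $v\in e$ a colour in $e$. It \emph{satisfies} $e$ if all these colours agree, and \emph{weakly satisfies} $e$ if some two agree.

We use Feige's theorem~\cite{Fei} in the form stated in~\cite[Theorem 2.2]{CMM}:

\begin{quote}
Given a 3-CNF formula $\varphi$ with $\nu$ variables, $r\ge2$ and $0<\theta<1$, one can construct an instance in time $\nu^{O(\log(r/\theta))}$ with the following properties. If $\varphi$ is satisfiable, some labelling satisfies all hyperedges. Otherwise every labelling weakly satisfies at most a $\theta$-fraction of them.
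\end{quote}

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm computes
\begin{enumerate}
\item a $((\log k)^{1-\eta},1/4)$-estimate of $\prob^{\min}$, or
\item a $((\log k)^{2-\eta},1/4)$-estimate of $\prob^{\max}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $C:=\lceil4/\eta\rceil$ and $h:=\lceil\log\nu\rceil^C$. Both reductions produce an arena of quasi-polynomial size with
\[
\log k=O(h\log h\log\nu)=o(h^{1+2/C}).
\]
Hence $(\log k)^{1-\eta}=o(h)$ and $(\log k)^{2-\eta}=o(h^2)$.

(1) Take the label cover instance for $r=h$ and $\theta=1/(10h)$. Let $Z$ be the set of pairs of a hyperedge and a colour. The cost coordinates are the words in $Z^h$. The arena has a \emph{stage} for each word $\zeta$ over $Z$ of length less than $h$, and it starts at the empty word.

In stage $\zeta$, Min labels the vertices one by one. Giving label $a$ to $v$ costs $1/h$ in every coordinate that begins with $\zeta\,(e,\pi_e^v(a))$ for some $e\ni v$. Thus a coordinate beginning with $\zeta\,(e,\sigma)$ receives $1/h$ for each vertex of colour $\sigma$ in $e$, and at most $1$ in total. Then chance picks a hyperedge $e$, and Min picks a colour $\sigma$. The play moves to stage $\zeta\,(e,\sigma)$, or to the sink after $h$ stages.

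Suppose that $\varphi$ is satisfiable. Min always uses a labelling that satisfies all hyperedges, and picks the common colour in $e$. The word built during the play receives cost $1$ in every stage, so the load is at least $h$.

Suppose that $\varphi$ is unsatisfiable. In each stage the labelling is complete before $e$ is drawn. So under any strategy, with probability at least $1-h\theta=9/10$, no drawn hyperedge is weakly satisfied by the labelling of its stage. Assume this happens, and consider a coordinate $z$. It receives cost only in visited stages that are prefixes of $z$. In each of these except the last, the next letter of $z$ contains the drawn hyperedge, so $z$ receives at most $1/h$. In the last it receives at most $1$. The load is therefore at most $2$.

Apply Lemma~\ref{lem:arena} with $\delta=1/10$, and use~\eqref{eq:gap} with $\ell=2$. For large $\nu$ we have $h>8(\log k)^{1-\eta}$. Every estimate is then at most $0.35$ if $\varphi$ is satisfiable, and at least $0.55$ otherwise.

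(2) Lemma~\ref{lem:cmm} in Appendix~\ref{app:cmm} gives an arena owned by Max. Its least load is $1$ if $\varphi$ is satisfiable, and at least $h^2/16$ otherwise. Apply Lemma~\ref{lem:arena} with $\delta=1/10$, and use~\eqref{eq:gap} with $\ell=1$. For large $\nu$, every estimate is at least $0.65$ in the first case and at most $0.35$ in the second.
\end{proof}

\section{Conclusion}

We determined how far $k$ cost bounds must be relaxed before cost-bounded reachability can be approximated efficiently. For constant error, and under the stated complexity assumptions, the thresholds are $\log k$ for minimal probabilities, $\log^2k$ for maximal probabilities and $k$ for acyclic games. Each is sharp up to an arbitrarily small change in the exponent. The three problems named in~\cite{Fu} therefore behave very differently in high dimension.

Two questions are not settled here. Our algorithm for slack $O(\log^2k)$ takes quasi-polynomial time, and we do not know whether polynomial time suffices for that slack. For games with cycles, our upper bound is a reduction to finite stochastic games rather than a polynomial-time algorithm.

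\appendix

\section{Proofs for Section 3}\label{app:max}

We omit the argument $(s,a)$ of $q$, $\bE$, $\bw$ and $\bd$ when it is the current pair.

\begin{proof}[Proof of Lemma~\ref{lem:to}]
The controller keeps a simulated history $\xi$, and stops as soon as the cost of $\xi$ is not at most $\vec1$. Otherwise it draws $U$ uniformly from $(0,1)$ and uses the simulated sojourn time
\[
\tau:=-\ln(1-qU)/\bE .
\]
If $D$ is early, the action $a$ is first drawn from $D(\xi,\cdot)$, independently of $U$. If $D$ is late, then $q$, $\bE$ and $\bd$ do not depend on the action, and $a$ is drawn afterwards from $D(\xi,\tau,\cdot)$. The controller plays $a$. If the run moves to $s'$, it appends $(a,\tau,s')$ to $\xi$.

The density of $\tau$ is $\bE e^{-\bE\tau}/q$ on the set where $\bE\tau\le-\ln(1-q)$, which is all of $[0,\infty)$ if $q=1$. The factor $1/q$ cancels against the survival probability $q$. So the sub-probability law of $(a,\tau,s')$ is its law under $D$, restricted to this set.

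Outside this set we have $q<1$ and $\bE\tau>q$, hence $\tau\|\bw\|_\infty=\bE\tau/q>1$. Such a sojourn violates the bound by itself. Therefore the histories that reach $G$ within cost $\vec1$ keep their full probability, and the controller does not stop along them. It reaches $G$ with probability at least $\prob^D(\vec1)$.

Since $-\ln(1-qU)\ge qU$, the simulated cost of step $l$ is at least $U_l\bd^l$. A step is played only if the earlier simulated cost is at most $\vec1$, and $\bd^l\le\vec1$. Thus $\sum_lU_l\bd^l\le\vec2$ on every run. For both kinds of scheduler, $U_l$ is independent of $(\mathcal{F}_l,\bd^l)$. So
\[
\mathbb{E}\Big[\sum_{l\ge j}\bd^l\ \Big|\ \mathcal{F}_j\Big]=2\,\mathbb{E}\Big[\sum_{l\ge j}U_l\bd^l\ \Big|\ \mathcal{F}_j\Big]\le\vec4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:from}]
We couple the CTMDP under $D$ with a run of the controller. At step $j$, draw a uniform $U_j$ and an independent coin that shows heads with probability $q$. Put $V_j:=qU_j$ on heads and $V_j:=q+(1-q)U_j$ on tails. Then $V_j$ is uniform, so $-\ln(1-V_j)/\bE$ can serve as the sojourn time. Declare the discrete run lost at the first tails.

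The discrete run has the correct law. It is independent of the variables $Y_j:=-\ln(1-U_j)$, which are independent exponentials of rate $1$. By convexity, $-\ln(1-qU_j)\le qY_j$. So whenever the discrete run reaches $G$, the CTMDP reaches $G$ with $i$-th cost at most $X_i:=\sum_j\bd^j_iY_j$.

The remaining estimate is Khas'minskii's argument~\cite{Kha}. Since $\bd^j$ is $\mathcal{F}_{j+1}$-measurable, we can apply balancedness to the last index repeatedly and obtain
\[
\mathbb{E}\sum_{j_1<\dots<j_r}\bd_i^{j_1}\cdots\bd_i^{j_r}\le\beta^r\qquad(r\ge0).
\]
Let $\theta:=1/(4\beta)$. As $\theta\bd_i^j\le1/4$,
\[
\mathbb{E}\,e^{\theta X_i}=\mathbb{E}\prod_j\frac1{1-\theta\bd_i^j}\le\mathbb{E}\prod_j(1+2\theta\bd_i^j)\le\sum_{r\ge0}(2\theta\beta)^r=2 .
\]
Hence $\Pr(X_i>\alpha)\le2e^{-\alpha/(4\beta)}$. A union bound over $i$ completes the proof.
\end{proof}

\section{Proofs for Section 6}\label{app:cmm}

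The following construction and its recurrence are due to Carlson, Makarychev and Mosenzon~\cite{CMM}. We give a proof because we need the gap in terms of the dimension $k$.

\begin{lemma}\label{lem:cmm}
Given a 3-CNF formula $\varphi$ with $\nu$ variables and $h\ge2$, one can construct in time $\nu^{O(h\log h)}$ an arena owned by Max, with $k\le\nu^{O(h\log h)}$, such that the following holds. If $\varphi$ is satisfiable, the least load of a play is $1$. Otherwise every play has load at least $h^2/16$.
\end{lemma}
\begin{proof}
Take the label cover instance for $r=2$ and $\theta=1/(2h^4)$. Identify the colours with distinct vectors in $\F_2^l$, with $l$ minimal.

In the arena $\mathcal{A}_1$, Max labels the vertices one by one, using one edge per label. The coordinates are the triples $(e,x,t)$ of a hyperedge $e$, a vector $x\in\F_2^l$ and a bit $t$. Giving colour $\sigma$ to the first vertex of $e$ costs $1$ in $(e,x,t)$ if $\langle x,\sigma\rangle=t$. Giving colour $\sigma$ to the second vertex costs $1$ there if $\langle x,\sigma\rangle\ne t$. All other costs are zero.

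Let $\mathcal{A}_0$ be a single edge of scalar cost $1$. Obtain $\mathcal{A}_{j+1}$ from $\mathcal{A}_j$ by replacing each edge with a copy of $\mathcal{A}_1$, whose costs are tensored with the cost of that edge. The required arena is $\mathcal{A}_h$. On every play the coordinates have average $1$, so every load is at least $1$. If $\varphi$ is satisfiable, using a satisfying labelling in every copy gives cost exactly $\vec1$.

Suppose that $\varphi$ is unsatisfiable. We show by induction on $j\le h$ that every play of $\mathcal{A}_j$ has load at least $(1+j/4)^2$. This is clear for $j=0$.

For $j<h$, a play of $\mathcal{A}_{j+1}$ projects to a play of $\mathcal{A}_j$. By induction, the latter contains $z:=\lceil(1+j/4)^2\rceil\le h^2$ edges with cost $1$ in a common coordinate $\zeta$. The copies of $\mathcal A_1$ on these edges carry $z$ labellings. Combining the first side of any of them with the second side of any of them satisfies at most a $\theta$-fraction of the hyperedges. Since $z^2\theta<1$, there is a hyperedge $e$ in which no colour is given both to the first and to the second vertex by these labellings.

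Let $n_\sigma$ be the number of labellings that give colour $\sigma$ to the first vertex of $e$, minus the number that give it to the second. Then $\sum_\sigma n_\sigma^2\ge\sum_\sigma|n_\sigma|=2z$. The $z$ copies contribute
\[
z+\frac12\sum_\sigma n_\sigma(-1)^{\langle x,\sigma\rangle+t}
\]
to the coordinate $(\zeta,e,x,t)$. By Parseval's identity, some $x$ and $t$ make this at least $z+\sqrt{z/2}\ge(\sqrt z+1/4)^2$. This completes the induction.
\end{proof}

\end{document}
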